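# Convex Losses on Top-k Separable Data: Extra Guesses and Kernel Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

When class labels are ambiguous, a linear classifier may always rank the true label among its first $k$ classes without ranking it first. Convex losses can fail on such data, even with a margin $\gamma$. Two remedies suggest themselves: allow $K\ge k$ guesses, or use a kernel. In this paper, we determine how one trades against the other. For fixed $k$, the least degree of a polynomial kernel with which some convex loss fits all such data is $\Theta(1+\log^+\frac1{K\gamma})$. For symmetric losses with one score per class, the least degree is $\Theta(1+\frac1\gamma\log\frac K{K-k+1})$, and the top-$K$ SVM attains it. The standard multiclass formulation is therefore exponentially worse than convexity requires. The gap persists for arbitrary kernels. With up to $\gamma^{-1+\epsilon}$ guesses, the best convex loss needs norm $\exp\Theta(\log^2\frac1\gamma)$, while symmetric losses on class scores need norm exponential in a power of $1/\gamma$.

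## 1. Introduction

The top-$k$ error forgives a classifier for placing $k-1$ wrong classes above the true one, however high they score. A convex loss cannot do the same. Lapin, Hein and Schiele [11] point this out for their top-$k$ hinge losses and respond with a nonconvex loss, the truncated top-$k$ entropy. In their synthetic experiment, it has a much lower top-2 error than any of the convex losses.

We ask what it costs to keep convexity. Suppose that linear scores in $[-1,1]$ put the true label a margin $\gamma$ above all but $k-1$ of the other classes. The truncated loss is then made arbitrarily small by rescaling these scores. The linear top-$K$ SVM also reaches zero loss if $K>2(k-1)/\gamma$, but that is a large number of guesses. The convex methods of [11] are trained in the dual and can use any kernel. *How rich must the kernel be to bring the number of guesses down to a given $K$?*

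**Related work.** Calibration of the top-$k$ hinge losses of [10, 11] is studied in [8, 20]. Closest to our question, Yang and Koyejo [20] give top-2 separable data on which the linear softmax classifier fails, and show that certain nonconvex hinge losses succeed. The bounds of [12] for restricted function classes contain a gap term that need not vanish on such data. The list Perceptron [13] assumes that the true label is ranked first.

For noisy binary data, the cost of convexity is analyzed in [3] for linear classifiers and by Daniely, Linial and Shalev-Shwartz [6] for kernels. We use the rotational averaging of [6] to pass from polynomials to kernels.

The case of three classes and $k=K=2$ is essentially the intersection of two halfspaces. There, logarithmic degree suffices by rational approximation [2, 9, 14]. It is also necessary, by a result of Sherstov [19] that sharpens one of O'Donnell and Servedio [15]. See [5, 7] for recent lower bounds on related methods. These hard instances disappear once a third guess is allowed.

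| Loss | Polynomial degree | Kernel norm for $K\le\gamma^{-1+\epsilon}$ |
|---|---|---|
| Truncated top-$k$ entropy [11] (nonconvex) | $1$ | $O(\gamma^{-1}\log m)$ |
| Best convex loss (subset hinge) | $\Theta(1+\log^+\frac1{K\gamma})$ (Cor. 2) | $\exp\Theta(\log^2\frac1\gamma)$ (§3) |
| Best score loss (top-$K$ hinge for the upper bounds) | $\Theta(1+\frac1\gamma\log\frac K{K-k+1})$ (Prop. 3) | between $e^{\Omega((K\gamma)^{-2/9})}$ and $e^{O(1/(K\gamma))}$ (§3) |

*Table 1: Fitting top-$k$ separable data with $m$ classes and $K$ guesses. Constants may depend on $k$ and $\epsilon$, except in Proposition 3, where they are absolute.*

**Contributions.** Table 1 summarizes the results. We construct top-$k$ separable distributions with many classes in which all classes have the same moments up to degree of order $\log\frac1{m\gamma}$. We show by a matching construction that $K$ guesses are worth a $K$-fold increase of the margin. We prove that the top-$K$ SVM has optimal degree, up to a constant factor, among symmetric losses on class scores. Finally, we give lower bounds for all continuous kernels.

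## 2. Loss Functions and Polynomial Degree

There are $m$ classes, $\mathcal Y=\{1,\dots,m\}$. Throughout, $2\le k\le K<m$ and $0<\gamma\le\frac12$. We write $\bar v_S$ for the mean of $(v_j)_{j\in S}$, and $\log^+=\max\{0,\log\}$.

### 2.1. Separability and Convex Surrogates

A pair $(f,y)\in[-1,1]^m\times\mathcal Y$ is **admissible** if $f_j\le f_y-\gamma$ for all but at most $k-1$ classes $j\ne y$. Since $m>k$, this implies $f_y-\gamma\ge-1$. A distribution of $(x,y)$ is **separable** if, for some matrix $W$, the pair $(W^\top x,y)$ is almost surely admissible.

**Definition 1.** A **$K$-surrogate** is a function $L:\mathcal Y\times\mathbb R^N\to[0,\infty)$, convex in its second argument, such that for each $v$ at most $K$ labels have $L(y,v)<1$. It is a **score loss** if $N=m$, it is invariant under relabeling the classes, and $L(y,v)\ge1$ whenever $K$ other classes score at least $v_y$.

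A $K$-surrogate upper bounds the error of the list $\{y:L(y,v)<1\}$. Conversely, any convex upper bound on the error of any rule making $K$ guesses is a $K$-surrogate.

Up to a constant factor, the softmax, the summed one-vs-all losses, and the convex top-$K$ losses of [11] are all score losses. Our main example is the **top-$K$ hinge loss**
$$
L(y,v)=\max\Big\{0,\ 1-v_y+\max_{|S|=K,\ y\notin S}\bar v_S\Big\}.
$$
This is the $\alpha$ version of [10, 11] with the $y$-th coordinate left out of the sorting, called $\psi_4$ in [20].

**Definition 2.** A loss **fits** with a class $\mathcal G$ of predictors if $\inf_{g\in\mathcal G}\mathbb E\,L(y,g(x))\le\frac12$ for every separable distribution. Let $D_{\rm cvx}(k,K,\gamma)$ be the least $D$ such that, for every $m>K$, some $K$-surrogate fits with the polynomial maps of degree at most $D$. Define $D_{\rm score}(k,K,\gamma)$ in the same way using score losses.

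Fitting is a weak requirement, which strengthens the lower bounds. Our upper bounds all give zero loss. A polynomial in $f=W^\top x$ is a polynomial of no larger degree in $x$, so in this section we may take $x=f$.

**Lemma 1.** Let $L$ be a $K$-surrogate.

(a) Let $\mathcal G$ be convex and fix finitely many examples. Either some $g\in\mathcal G$ has loss below $\frac34$ on all of them, or some distribution on them gives every $g\in\mathcal G$ risk at least $\frac34$.

(b) Let $L$ be a score loss, $L(y,v)<\frac34$, $|S|=K$ and $y\notin S$. Then $v_y>\bar v_S$. If $L$ is 2-Lipschitz in $\|\cdot\|_\infty$, then $v_y-\bar v_S>\frac18$.

*Proof.* (a) The vectors that dominate $(L(y_i,g(x_i)))_i$ coordinatewise for some $g\in\mathcal G$ form a convex set. If this set misses the open orthant $\{u:u_i<\frac34\ \forall i\}$, separate the two sets. The normal of the separating hyperplane is nonnegative, and normalizing it gives the distribution.

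(b) Average $v$ over the permutations of $S$. This does not increase the loss, and it sets the $K$ coordinates in $S$ to $\bar v_S$. Hence $v_y>\bar v_S$. Lowering the $y$-th coordinate to $\bar v_S$ then raises the loss to at least 1, which gives the second claim. ∎

### 2.2. Classes with Equal Moments

We first show that a few high scores can hide the label from all polynomials of low degree. As in [15], the points lie on a rapidly growing grid, so that each moment is governed by one grid point. With a constant ratio between scales, our argument would cost a factor $m^{O(1)}$ in the margin for each degree. We vary the ratios so that $m$ is paid only once.

**Proposition 1.** Let $r\ge1$ be an integer and $n=(k-1)r$. There are finitely supported probability measures $\mu_1,\dots,\mu_m$ on the Euclidean unit ball of $\mathbb R^m$ such that:

1. they agree on all polynomials of degree less than $n$;
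2. every $(f,y)$ with $f\in\operatorname{supp}\mu_y$ is admissible with margin $(25k)^{-5r}/m$.

*Proof.* **Scales.** Let $c=1/100$, $\varepsilon_0=c/m$, and $\varepsilon_j=cj/n$ for $1\le j\le r$. All of these are at most $c$. Starting from $s_0=\omega_0=1$, define
$$
s_{j+1}=\frac{s_j}{\varepsilon_j\varepsilon_{j+1}},\qquad
\omega_{j+1}=\varepsilon_j\omega_j\Big(\frac{s_j}{s_{j+1}}\Big)^{j}\qquad(0\le j<r).
$$
For $0\le j,a\le r$, put $A_{ja}=\omega_as_a^j/(\omega_js_j^j)$. Then $A_{jj}=1$ and
$$
A_{j,a+1}/A_{ja}=\varepsilon_a(\varepsilon_a\varepsilon_{a+1})^{a-j}.
$$
This ratio is at most $\varepsilon_a$ for $a\ge j$, and its reciprocal is at most $\varepsilon_{a+1}$ for $a<j$. Summing two geometric series gives
$$
\sum_{a\ne j}A_{ja}\le4\varepsilon_j.\tag{1}
$$

**One coordinate.** Let $\ell_1,\dots,\ell_n$ be the Lagrange polynomials for the points $1^2,\dots,n^2$. They satisfy
$$
|\ell_i(0)|=\frac{2(n!)^2}{(n-i)!\,(n+i)!}\le2,\qquad
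\Big|\frac{\ell_i(t)}{\ell_i(0)}\Big|\le e^{|t|\pi^2/6}\le2\quad\text{for }|t|\le c.
$$
We use $r$ *low* nodes and $n$ *high* nodes. Each node $q$ has a level $|q|$, a position $x_q$, a weight $w_q$ and a polynomial $b_q$.

| Node | Level | Position | Weight | Polynomial |
|---|---|---|---|---|
| low, $0\le j<r$ | $j$ | $s_j$ | $\omega_j$ | $u^j/(\omega_js_j^j)$ |
| high, $1\le i\le n$ | $r$ | $i^2s_r$ | $\omega_r\lvert\ell_i(0)\rvert\, i^{-2r}$ | $u^r\ell_i(u/s_r)/(\omega_rs_r^r\lvert\ell_i(0)\rvert)$ |

For every node, $w_qb_q(x_q)=1$. Let $E_{pq}$ be the largest value of $w_q|b_p(\pm x_q)|$, where the minus sign is allowed only if $q$ is low. Then $E_{pp}=1$, and we claim that
$$
\sum_{q\ne p}E_{pq}\le16\,\varepsilon_{|p|}.\tag{2}
$$
If $p=j$ is low, a low node $a$ contributes $A_{ja}$. The high nodes together contribute $A_{jr}\sum_i|\ell_i(0)|\,i^{2(j-r)}\le4A_{jr}$. If $p$ is high, the other high nodes contribute 0, and a low node $a$ contributes at most $2A_{ra}$. In both cases (2) follows from (1).

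**The support.** Let $\mathcal A$ be the set of $m$-tuples of nodes whose levels sum to less than $n$. Each such tuple has at most $k-2$ high nodes.

Fix $y$. For $a\in\mathcal A$, define a point $z^a$ with coordinates $z^a_i=\pm x_{a_i}$. Take the plus sign if $i=y$ or $a_i$ is high, and the minus sign otherwise. If the levels of the negative coordinates have an odd sum, change the sign of one negative coordinate of odd level. This ensures that
$$
\prod_iw_{a_i}b_{a_i}(z^a_i)=1.
$$
Moreover, $z^a_y\ge1$, at most $k-1$ other coordinates are positive, and the rest are at most $-1$.

**The masses.** For $p,a\in\mathcal A$, let
$$
B_p(z)=\prod_ib_{p_i}(z_i),\qquad M_{pa}=B_p(z^a)\prod_iw_{a_i}.
$$
The matrix $M$ has unit diagonal. For $p\in\mathcal A$, the coordinates of level 0 contribute at most $c$ to $\sum_i\varepsilon_{|p_i|}$, and so do the others. By (2),
$$
\sum_{a\ne p}|M_{pa}|\le\prod_i(1+16\varepsilon_{|p_i|})-1\le e^{32c}-1<\tfrac12 .
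$$
By the Neumann series, $M\lambda=\mathbf 1$ has a solution with $\|\lambda-\mathbf 1\|_\infty<1$. In particular, $\lambda>0$.

Let $\mu_y$ put mass $\lambda_a\prod_iw_{a_i}$ at $z^a$. Then $\int B_p\,d\mu_y=1$ for all $p\in\mathcal A$, whatever $y$ is. Since $B_{(0,\dots,0)}=1$, each $\mu_y$ is a probability measure.

For $e<n$, the power $u^e$ lies in the span of the $b_q$ of level $\min\{e,r\}$. So the span of the $B_p$ contains all polynomials of degree less than $n$. This proves property 1.

**The margin.** Since $m\le s_r$, we have $\|z^a\|_2^2\le m+n^5s_r^2\le4n^5s_r^2$. Dividing all points by $2n^{5/2}s_r$ puts them in the unit ball, with margin $1/(n^{5/2}s_r)$. Finally, $n\le k^r$ and
$$
s_r\le\frac mc\Big(\frac{n^r}{c^r\,r!}\Big)^2\le100\,m\,(100ek)^{2r}.
$$
As $100(100e)^2<25^5$, it follows that $n^{5/2}s_r\le m(25k)^{5r}$. ∎

Draw $y$ uniformly and then $f\sim\mu_y$. For any $g$ of degree less than $n$, the mean $v=\int g\,d\mu_y$ does not depend on $y$. By Jensen's inequality, the constant predictor $v$ is at least as good as $g$ *for every convex loss*. A constant list of $K$ labels has error $1-K/m$, whereas the linear scores have top-$k$ error zero.

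**Corollary 1.** For all $K\ge k$,
$$
D_{\rm cvx}\ge(k-1)\Big\lfloor\frac{\log\frac1{(K+1)\gamma}}{5\log(25k)}\Big\rfloor .
$$

*Proof.* Let $m=K+1$, and let $r$ be the integer part above, which we may assume is positive. Suppose a $K$-surrogate fits in degree less than $(k-1)r$. By Lemma 1(a), some $g$ of that degree has $L(y,g(f))<1$ for all $y$ and all $f\in\operatorname{supp}\mu_y$. By Jensen's inequality, the common mean $v$ has $L(y,v)<1$ for $K+1$ labels. This contradicts Definition 1. ∎

### 2.3. Subset Hinge Loss

To match this bound, we generalize the one-vs-one scheme. The predictor outputs a vector $v^T\in\mathbb R^T$ for each set $T$ of $K+1$ classes. The **subset hinge loss** is
$$
L(y,v)=\max_{T\ni y}\ \max\big\{0,\ 1-v^T_y+\overline{v^T}\big\},
$$
where $\overline{v^T}$ is the mean of $v^T$. Every $T$ contains a label that is not above this mean, so $L$ is a $K$-surrogate.

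The admissible pairs form a compact set. By rescaling, it therefore suffices to find for each $T$ polynomials $(u_j)_{j\in T}$ with
$$
\sum_{j\in T}u_j=0,\qquad u_y(f)>0\quad\text{for all admissible }(f,y)\text{ with }y\in T.\tag{3}
$$

We will compare $f_y$ with a weighted mean of the scores, split into blocks. A high score raises the mean of its block by at most a multiple of the block's spread. A block without high scores has its mean below $f_y$ by at least its spread. Weighting each block by its inverse spread therefore lets the second kind outvote the first. A single score moves a block mean by only $O(k/K)$, so the inverse has to be approximated only between $\gamma$ and $O(k/K)$.

**Proposition 2.** If $K\ge54k^2$, the subset hinge loss is zero on all admissible pairs for a polynomial map of degree at most
$$
1+108k\log_2^+\frac{108k}{K\gamma}.
$$

*Proof.* Split $T$ into $Q=27k$ blocks, and each block into $G=2k$ groups, with at least $h=\lfloor(K+1)/(QG)\rfloor$ classes per group. Put $\tau=1/(hG)\le54k/K$. Let $F_{qa}$ be the mean score in group $a$ of block $q$, and define
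$$
M_q=\frac1G\sum_aF_{qa},\qquad \sigma_q=\frac1G\Big(\sum_a(F_{qa}-M_q)^2\Big)^{1/2}.
$$

**Block means.** Fix an admissible $(f,y)$ with $y\in T$. Let $r_q$ count the classes of block $q$ with $f_j>f_y-\gamma$, so that $\sum_qr_q\le k$. We claim that
$$
M_q-f_y\le\begin{cases}-(\sigma_q+\gamma)&\text{if }r_q=0,\\[2pt] 2r_q\min\{\sigma_q,\tau\}&\text{if }r_q>0.\end{cases}\tag{4}
$$
Let $z_a=F_{qa}-f_y+\gamma$, with mean $\bar z=M_q-f_y+\gamma$. If $r_q=0$, then $z\le0$ and $G\sigma_q\le\|z\|_2\le\|z\|_1=-G\bar z$. This is the first case.

If $r_q>0$, we may assume $\bar z>0$. No score exceeds $f_y-\gamma$ by more than 2, so $\bar z\le2r_q\tau$. Also, at most $r_q\le G/2$ of the $z_a$ are positive, so
$$
\tfrac G2\,\bar z\le\sum_a(\bar z-z_a)_+=\sum_a(z_a-\bar z)_+\le r_qG\sigma_q .
$$
This proves (4).

**Weights.** Let $\xi_j=2^j\gamma$, where $j$ ranges over the nonnegative integers with $\xi_j\le\tau$. There are $J\le\log_2^+(2\tau/\gamma)$ of them. Define
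$$
\rho(s)=\frac1\tau+\sum_j\frac{\xi_j}{\xi_j^2+s^2}.
$$
For $s\ge0$,
$$
\min\{s,\tau\}\,\rho(s)\le5,\qquad(s+\gamma)\,\rho(s)\ge\tfrac25.\tag{5}
$$
The first bound follows from $\sum_j\min\{s/\xi_j,\xi_j/s\}\le4$. The second is immediate if $s+\gamma\ge\tau$. Otherwise, it follows from the term with $\xi_j\le s+\gamma<2\xi_j$.

Write $\rho_q=\rho(\sigma_q)$. At least $26k$ blocks have $r_q=0$, so (4) and (5) give
$$
\sum_q\rho_q(f_y-M_q)\ge\tfrac25\cdot26k-10k>0 .
$$

**The polynomials.** For a class $j$ in block $q$ whose group has size $h_j$, let
$$
u_j=\frac{\rho_q}{h_j}\sum_p\rho_p(f_j-M_p).
$$
Then $u_y>0$, and $\sum_ju_j=G\sum_{q,p}\rho_q\rho_p(M_q-M_p)=0$. Each $\sigma_q^2$ is a quadratic polynomial in $f$. Multiplying by the positive factor $\prod_{q,j}(\xi_j^2+\sigma_q^2)^2$ gives polynomials of degree at most $4QJ+1$ that satisfy (3). ∎

For bounded $K$, we can simply use $k$ guesses. The next lemma is a routine use of the Newman and Beigel–Reingold–Spielman construction [2, 14], as in [4, 9]. We include it for completeness.

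**Lemma 2.** For $K=k$, the subset hinge loss is zero on all admissible pairs for a polynomial map of degree $D=O(k^3\log\frac1\gamma)$. The absolute values of the coefficients of each component sum to at most $\gamma^{-O(D)}$.

*Proof.* Let $p(u)=\prod_j(u+2^j\gamma)^{2k}$, where the product runs over $j\ge0$ with $2^j\gamma\le2$. Put $\phi(u)=p(u)/(p(u)+p(-u))\in[0,1]$.

For $u\ge0$, we have $\phi(u)\ge\frac12$. For $u\in[\gamma,2]$, the factor with $2^j\gamma\le u<2^{j+1}\gamma$ shows that $\phi(-u)\le9^{-k}$.

Let $q_j=\prod_{i\in T\setminus\{j\}}\phi(f_i-f_j)$. A lowest scoring class of $T$ has $q_j\ge2^{-k}$, whereas $q_y\le9^{-k}$. Hence the functions $u_j=\sum_iq_i-(k+1)q_j$ sum to zero and satisfy $u_y\ge2^{-k-1}$.

Their common denominator is a product over the $\binom{k+1}2$ pairs of classes. It has degree $D=O(k^3\log\frac1\gamma)$ and is at least $\gamma^D$. Multiply by it and by $2^{k+1}\gamma^{-D}$. ∎

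**Corollary 2.** For fixed $k$, uniformly in $K\ge k$ and $\gamma$,
$$
D_{\rm cvx}=\Theta\Big(1+\log^+\frac1{K\gamma}\Big).
$$
Moreover, if $K\ge54k^2$ and $(K+1)\gamma\le(25k)^{-5}$, then for absolute constants $c,C>0$,
$$
\frac{c\,k}{\log k}\log\frac1{K\gamma}\le D_{\rm cvx}\le Ck\log\frac1{K\gamma}.
$$

*Proof.* Constant predictors cannot fit, by Lemma 1(a), so $D_{\rm cvx}\ge1$. Combine this with Corollary 1 and Proposition 2. For $K<54k^2$, use Lemma 2 and note that a $k$-surrogate is also a $K$-surrogate. ∎

### 2.4. Top-K Hinge and Other Score Losses

The subset hinge loss uses many outputs per class. We now show that keeping a single score per class is expensive. The reason is that low scoring classes can hold all symmetric statistics of $f$ constant. Each new score is then a function of the corresponding old score alone.

A **triple** $(f,y,S)$ consists of a score vector, a label, and a set $S$ of $K$ other classes.

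**Lemma 3.** Let $\mathcal T$ be a compact set of triples that is invariant under relabeling. Suppose the power sums $\sum_jf_j^b$, $1\le b\le D$, are constant on $\mathcal T$. Then one of the following holds.

(i) Some univariate polynomial $\psi$ of degree at most $D$ satisfies $\psi(f_y)>\frac1K\sum_{j\in S}\psi(f_j)$ on $\mathcal T$.

(ii) Some finitely supported distribution $\pi$ on $\mathcal T$ satisfies $\mathbb E_\pi[g_y(f)-\bar g_S(f)]=0$ for all polynomial maps $g$ of degree at most $D$.

*Proof.* The functionals $g\mapsto g_y(f)-\bar g_S(f)$ form a compact set in a finite dimensional space. If 0 lies in its convex hull, we have (ii).

Otherwise, some $g$ makes all of them positive. Averaging over relabelings, we may assume that $g$ commutes with permutations of the coordinates. Then $g_1$ is symmetric in $f_2,\dots,f_m$. It is thus a linear combination of products $f_1^a\prod_i\big(\sum_{j\ge2}f_j^{b_i}\big)$ with $a+\sum_ib_i\le D$.

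On $\mathcal T$, each inner sum equals a constant minus $f_1^{b_i}$. So $g_1=\psi(f_1)$ on $\mathcal T$ with $\deg\psi\le D$. By symmetry, $g_j=\psi(f_j)$ for every $j$. ∎

**Proposition 3.** Let $\theta=(K-k+1)/K$. Then
$$
\frac1{8\gamma}\log\frac1\theta\le D_{\rm score}\le2+\frac3\gamma\log\frac1\theta .
$$
The upper bound is attained by the top-$K$ hinge loss.

*Proof.* **Upper bound.** Let $D=1+\lceil\frac3\gamma\log\frac1\theta\rceil$ and $g_j=-(2-f_j)^D$. For an admissible pair, put $u=2-f_y+\gamma\in[1,3]$. Every $S$ contains at least $\theta K$ classes with $2-f_j\ge u$. Therefore
$$
g_y-\bar g_S\ge\theta u^D-(u-\gamma)^D\ge\theta-(1-\gamma/3)^D\ge\theta\gamma/3 .
$$
The predictor $3g/(\theta\gamma)$ has zero loss.

**Lower bound.** Let $D=D_{\rm score}$, and choose distinct $c_1,\dots,c_D\in(-1,0)$. The map $P(c)=(\sum_ic_i^b)_{b=1}^D$ has a nonzero Jacobian determinant there, so it is locally onto. Hence there is an integer $R$ with the following property. Any $K+1$ numbers in $[0,1]$ can be completed by $R$ copies each of $D$ numbers in $[-1,0]$ so that the first $D$ power sums equal $R\,P(c)$.

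Let $m=K+1+RD$. Let $\mathcal T$ consist of all triples with these power sums that have the following form:

- $f_y=t\in[\gamma,1]$;
- $K-k+1$ classes of $S$ score $t-\gamma$, and the other $k-1$ score $t'\in[0,1]$;
- all remaining scores lie in $[-1,0]$.

Every $(t,t')$ occurs, and all the pairs $(f,y)$ are admissible. Some score loss fits in degree $D$, so Lemma 1 rules out case (ii) of Lemma 3. We obtain a polynomial $\psi$ of degree at most $D$ with
$$
\psi(t)>\theta\psi(t-\gamma)+(1-\theta)\psi(t')\quad\text{for all such }t,t'.
$$
Choose $t'$ to maximize $\psi$ on $[0,1]$, and put $\chi=\psi(t')-\psi$. Then $\chi\ge0$ on $[0,1]$, and $\chi(t)<\theta\chi(t-\gamma)$ on $[\gamma,1]$. In particular, $\chi\ne0$. Iterating $\lfloor\frac1{2\gamma}\rfloor\ge\frac1{4\gamma}$ times gives
$$
\max_{[1/2,1]}\chi\le\theta^{1/(4\gamma)}\max_{[0,1]}\chi .
$$
Chebyshev's growth bound [16] gives $\max_{[0,1]}|\chi|\le T_D(3)\max_{[1/2,1]}|\chi|$, where $T_D(3)\le6^D$. Hence $6^D\theta^{1/(4\gamma)}\ge1$, and the claim follows from $\log6<2$. ∎

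For $K\ge2k$, this reads $D_{\rm score}=\Theta(1+\frac k{K\gamma})$. For fixed $k$ and all $K$, Corollary 2 now gives $D_{\rm cvx}=\Theta(1+\log D_{\rm score})$.

## 3. Arbitrary Kernels

In this section, we show that no other kernel avoids these obstacles. Separability now also requires $\|x\|_2\le1$ and that the columns of $W$ have norm at most 1.

Let $\kappa$ be any continuous positive semidefinite kernel on the unit ball of $\mathbb R^d$ with $\kappa(x,x)\le1$. Let $\mathcal G_B$ consist of the predictors whose components have norm at most $B$ in its reproducing kernel Hilbert space, up to a free additive bias. To fix the scale, losses are 2-Lipschitz in $\|\cdot\|_\infty$, as both hinge losses above are.

**Upper bounds.** Take $\kappa(x,x')=1/(2-\langle x,x'\rangle)$, as in [18]. Its power series shows that a product of $p$ scores has norm at most $2^{(p+1)/2}$. By Lemma 2, the subset hinge loss fits with $B=\exp O(k^3\log^2\frac1\gamma)$. By the proof of Proposition 3, the top-$K$ hinge loss fits with $B=\gamma^{-1}\exp O(D_{\rm score})$.

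**Hiding the scores.** For the lower bounds, we adapt the averaging argument of [6]. For $z$ in the unit ball of $\mathbb R^m$ and an orthogonal $d\times d$ matrix $U$, let
$$
X_U(z)=U\big(tz,\ \sqrt{1-t^2\|z\|^2}\,\zeta\big),
$$
where $0<t\le\frac14$ and $\zeta$ is a uniform unit vector in $\mathbb R^{d-m}$. If $W$ consists of the first $m$ columns of $U$, then $W^\top X_U(z)=tz$. Margins are thus multiplied by $t$.

**Lemma 4.** Let $\nu_1,\dots,\nu_m$ be finitely supported signed measures on the unit ball of $\mathbb R^m$. Suppose they annihilate all polynomials of degree less than $n$, and their total variation norms sum to at most 2. If $d\ge m+n/t^4$, then for every $\kappa$ there is a $U$ with
$$
\sum_j\ \sup_{\|h\|_\kappa\le1}\Big|\int\mathbb E\,h(X_U(z))\,d\nu_j(z)\Big|\le2(2t)^n .
$$

*Proof.* The square of the $j$-th supremum is
$$
\iint\mathbb E\,\kappa(X_U(z),X_U(z'))\,d\nu_j(z)\,d\nu_j(z'),
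$$
with independent $\zeta,\zeta'$. Averaging over a uniformly random $U$ makes the kernel rotation invariant on the sphere. By Schoenberg's theorem [17], the averaged kernel equals $\sum_\ell\beta_\ell P_\ell(s)$, with $\beta_\ell\ge0$ and $\sum_\ell\beta_\ell\le1$. Here $P_\ell$ is the Gegenbauer polynomial normalized by $P_\ell(1)=1$, and
$$
s=t^2\langle z,z'\rangle+\sqrt{1-t^2\|z\|^2}\sqrt{1-t^2\|z'\|^2}\,\langle\zeta,\zeta'\rangle .
$$
The odd moments of $\langle\zeta,\zeta'\rangle$ vanish, so $\mathbb E\,s^p$ is a polynomial of degree at most $p$ in $z$. The terms with $\ell<n$ therefore integrate to zero.

Laplace's formula [1] states that $P_\ell(s)=\mathbb E_\eta\big(s+i\eta\sqrt{1-s^2}\big)^\ell$, where $\eta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most $\min\{1,|s|+|\eta|\}$. Hence $|P_\ell(s)|\le\mathbb E_\eta(|s|+|\eta|)^n$ for $\ell\ge n$.

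A coordinate of a uniform unit vector in $\mathbb R^p$ has $L^n$ norm at most $\sqrt{n/p}$. So $\eta$ and $\langle\zeta,\zeta'\rangle$ both have $L^n$ norm at most $t^2$. By Minkowski's inequality, $\mathbb E|P_\ell(s)|\le(3t^2)^n\le(2t)^{2n}$.

The mean over $U$ of the $j$-th supremum is thus at most $\|\nu_j\|(2t)^n$. Sum over $j$ and choose a $U$ that is no worse than average. ∎

**All convex losses.** We first apply the lemma to the classes with equal moments.

**Proposition 4.** Let $m=4K$, and assume $m\gamma\le(25k)^{-10}$. Put
$$
n=(k-1)\Big\lfloor\frac{\log\frac1{m\gamma}}{10\log(25k)}\Big\rfloor ,
$$
and let $d\ge m+n/(m\gamma)^2$. For every kernel, if a $K$-surrogate fits with $\mathcal G_B$, then
$$
B\ge\tfrac1{16}(16K\gamma)^{-n/2}=\exp\Omega\Big(\frac k{\log k}\log^2\frac1{K\gamma}\Big).
$$

*Proof.* Let $t=\sqrt{m\gamma}$. The measures $\mu_y$ of Proposition 1, with $r=n/(k-1)$, have margin at least $t/m$. Let $\bar\mu$ be their average, and apply Lemma 4 to $\nu_y=(\mu_y-\bar\mu)/m$.

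Draw $y$ uniformly, $z\sim\mu_y$, and $x=X_U(z)$. This distribution is separable with margin $t^2/m=\gamma$. For $g\in\mathcal G_B$ and $v=\mathbb E\,g(x)$, the lemma gives
$$
\frac1m\sum_y\big\|\mathbb E[g(x)\mid y]-v\big\|_\infty\le2B(2t)^n .
$$
By Jensen's inequality, the Lipschitz condition and Definition 1,
$$
\mathbb E\,L(y,g(x))\ge\mathbb E\,L(y,v)-4B(2t)^n\ge\tfrac34-4B(2t)^n .
$$
Fitting therefore requires $B\ge(2t)^{-n}/16$. ∎

For fixed $k$ and $K\le\gamma^{-1+\epsilon}$, this matches the upper bound up to a constant factor in the exponent. It also shows that a norm polynomial in $1/\gamma$ requires $K\ge\gamma^{-1}\exp(-O(\sqrt{\log(1/\gamma)}))$. Thus the $O(1/\gamma)$ guesses of the linear top-$K$ SVM are optimal among such methods up to a factor $\gamma^{-o(1)}$.

**Score losses.** The lower bound of Proposition 3 used many classes and long score vectors. Chebyshev nodes hold the power sums constant much more economically, at the cost of a smaller exponent.

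**Proposition 5.** Suppose $n=\lfloor(12K\gamma)^{-2/9}\rfloor\ge2$. Let $m=K+2n-1$ and $d\ge m+256n$. For every kernel, if a score loss fits with $\mathcal G_B$, then $B\ge2^n/24$. This holds already for $k=2$.

*Proof.* For $\alpha\in[0,\pi/n]$, consider the $n$ numbers
$$
\frac{\cos(\alpha+2\pi j/n)-\cos(\pi/n)}{1-\cos(\pi/n)},\qquad 0\le j<n .
$$
Their power sums of order less than $n$ do not depend on $\alpha$. The first number, which we call the *leader*, ranges over $[0,1]$. The others lie in $[-n^2,0]$, because $1-\cos(\pi/n)\ge2/n^2$.

Let $\delta=1/(2Kn^2)$. Form a score vector from $K-1$ zeros and two such families, with leaders $u\in[\delta,1]$ and $u'\in[0,1]$. The label is the class of $u$, and $S$ consists of the class of $u'$ and the $K-1$ zeros. Let $\mathcal T$ be the set of all relabelings of these triples. The label exceeds every other class, except possibly that of $u'$, by at least $\delta$.

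Suppose case (i) of Lemma 3 holds with $D=n-1$, and normalize $\psi(0)=0$. Then $\psi(u)>\psi(u')/K$ for all $u,u'$ as above. In particular, $\psi>0$ on $[\delta,1]$.

Let $A=\max_{[0,1]}|\psi|>0$. Markov's inequality [16] gives $|\psi'|\le2n^2A$ on $[0,1]$, so $|\psi|\le A/K$ on $[0,\delta]$. Since $K\ge2$, it follows that $\psi(u')=A$ for some $u'\in[\delta,1]$. But then $\psi(\delta)>A/K$, a contradiction. Hence case (ii) provides a distribution $\pi$.

Divide the score vectors by $\sqrt2\,n^{5/2}$ to obtain points $z$ in the unit ball. Let $\nu_j$ be the signed measure defined by
$$
\int h\,d\nu_j=\mathbb E_\pi\Big[\Big(\mathbf 1_{y=j}-\tfrac1K\mathbf 1_{j\in S}\Big)h(z)\Big].
$$
These measures satisfy the hypotheses of Lemma 4. Apply it with $t=\frac14$. The examples $(X_U(z),y)$ have margin $1/(8\sqrt2\,Kn^{9/2})\ge\gamma$, and
$$
\mathbb E[g_y(x)-\bar g_S(x)]\le2B\,2^{-n}\quad\text{for all }g\in\mathcal G_B .
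$$
The class $\mathcal G_B$ is equicontinuous. For each $(y,S)$, we may therefore round $x$ to a finite subset of its support and keep this bound with 3 in place of 2.

If the loss fits, Lemma 1 gives a $g\in\mathcal G_B$ with $g_y-\bar g_S>\frac18$ on this finite set. Hence $3B\,2^{-n}>\frac18$. ∎

In this construction, $m$ and $d$ are $O(1/\gamma)$. For top-2 separable data, the subset hinge loss thus fits with two guesses, $O(m^3)$ outputs and quasi-polynomial norm. Every score loss needs norm $\exp(\gamma^{-\Omega(1)})$, even with $\gamma^{-0.99}$ guesses.

## 4. Conclusion

We have determined how extra guesses reduce the kernel degree needed for top-$k$ separable data. For fixed $k$, the answer depends, up to constant factors, only on the product $K\gamma$. The degree is logarithmic in $1/(K\gamma)$ for general convex losses. It is linear in $1/(K\gamma)$ for score losses, among which the top-$K$ SVM is optimal.

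These are worst-case statements about surrogate risk, and they do not imply hardness for arbitrary learning algorithms. Three quantitative gaps remain: the dependence on $k$ in Corollary 2, the exponent $2/9$ in Proposition 5, and the optimal kernel norm when $K=\gamma^{-1+o(1)}$.
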